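# A MULTISCALE BERNSTEIN–VON MISES THEOREM FOR NON-IDENTIFIABLE GENERALISED LINEAR INVERSE PROBLEMS ON POLYHEDRA

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the posterior distribution in a finite-dimensional generalised linear inverse problem with polyhedral constraints and a likelihood that need not be identifiable. The noise level $\sigma$ and the prior scale $\gamma$ tend to zero with $\sigma/\gamma\to0$. We assume local smoothness and second-order conditions, a condition on the noise met by Gaussian and Poisson data, and either posterior consistency or log-concavity. We prove, with an error bound in total variation, that the posterior factorises into explicit log-quadratic laws on polyhedra, one for each scale. No further relation between $\sigma$ and $\gamma$ is needed, nor is strict complementarity.

For $\gamma\gtrsim\sigma^{2/3}$ the limits are given in closed form. They have up to five factors, one of which is uniform. For smaller $\gamma$ the number of scales can equal the dimension. This extends, and on the boundary corrects, a theorem of Bochkina and Green that requires $\gamma\gtrsim\sigma^{1/2}$.

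*Keywords and phrases:* boundary, ill-posed inverse problem, non-regular model, polyhedral cone, SPECT, total variation distance.

## 1. Introduction

In an ill-posed inverse problem with constraints, three things restrict the solution: the data, the prior and the boundary of the parameter space. As the noise vanishes, they confine the posterior distribution at different rates in different directions. This paper determines those directions and rates, and the shape of the posterior along them.

### 1.1. Ill-posed problems from a Bayesian perspective

Suppose that the data depend on $x\in\mathbb R^p$ only through $Ax$. If $A$ has a kernel, a fixed prior will in general not make the posterior contract to a point. The prior scale $\gamma$ is therefore sent to zero as well, more slowly than the noise level $\sigma$. The posterior then contracts to the solution $x^\star$ of the noise-free problem that the prior favours most (Hofinger and Pikkarainen 2007; Bochkina 2013).

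The ratio $\nu=\sigma^2/\gamma^2$ acts as a regularisation parameter. The posterior typically has spread $\gamma$ and bias $\nu$, and these balance at $\gamma\asymp\sigma^{2/3}$.

### 1.2. Limits of the posterior distribution

The classical Bernstein–von Mises theorem (van der Vaart 1998) needs an identifiable likelihood and an interior true value. Bochkina and Green (2012, Theorem 1), referred to below as BG, drop both requirements. For smooth priors on $[0,\infty)^p$ they state a limit with Gaussian factors at scales $\sigma,\gamma$ and exponential factors at scales $\sigma^2,\gamma^2$. They assume that $c=\lim\sigma/\gamma^2$ is finite, which excludes the balanced choice of $\gamma$. In addition, their limit needs correcting in some boundary configurations (Example 1).

Later work on the boundary has mainly concerned identifiable models. Bochkina and Green (2014) obtain Gaussian and Gamma factors for a fixed prior. Brunel (2026) treats log-concave posteriors on convex sets, with a fixed prior and a positive definite Hessian. He splits the space in two along a face of the tangent cone, and that splitting is the first step of ours. Wang, Chen and Chewi (2026) use a Gaussian–exponential structure around a unique mode to study sampling in high dimension.

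For partially identified models with a fixed prior, the posterior does not contract along the identified set (Moon and Schorfheide 2012; Jiang 2016). Ievlev (2026) develops a Laplace method with one large parameter and anisotropic scalings, in which suitable coordinates and limiting models are supplied as hypotheses.

We return to the problem of BG, in fixed dimension and on an arbitrary polyhedron. Under the assumptions of Sections 4.2 and 5.1 we prove the following.

1. Whenever $\gamma\to0$ and $\sigma/\gamma\to0$, the posterior is close to an explicit product measure, with a bound on the error (Theorem 1). The directions and scales are found by linear programming (Proposition 1).
2. Along subsequences this product has a non-degenerate limit, in which at most two factors contain a quadratic term. For analytic models with $\gamma$ a power of $\sigma$, no subsequence is needed (Theorem 2).
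3. For $\gamma\gtrsim\sigma^{2/3}$, which includes the range of BG and the balanced choice, the limits have closed forms (Theorem 3). No description using a bounded number of scales, or of derivatives at $x^\star$, covers all models and all $\gamma$ (Example 3).

Convex piecewise linear penalties, such as total variation, are brought within this framework by adding one coordinate.

Section 2 recalls the tomography problem and Section 3 sets out the model. Section 4 develops the geometry and Section 5 states the theorems, which Section 6 applies to tomography. Section 7 discusses limitations. Proofs of the general results are in the Appendix.

## 2. Motivation

### 2.1. Emission tomography

In single photon emission computed tomography (SPECT), $x\in[0,\infty)^p$ lists tracer concentrations in pixels. With exposure time $\sigma^{-2}$, the observed count rates satisfy
$$Y_i/\sigma^2\sim\mathrm{Poisson}\big([Ax_{\rm true}]_i/\sigma^2\big)$$
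independently, where $A$ has nonnegative entries (Green 1990). On a fine grid $A$ has a kernel, and regions without tracer put $x_{\rm true}$ on the boundary.

### 2.2. Prior distributions

Common priors have density proportional to $e^{-g(x)/\gamma^2}$, where $g(x)=\sum_{j\sim j'}\phi(x_j-x_{j'})$ is a sum over neighbouring pixels. Up to constants, $\phi(z)$ is $z^2$ for the Gaussian prior, $\log\cosh z$ for the prior of Green (1990), and $|z|$ for the median or total variation prior. The last is not differentiable and lies outside the theory of BG.

## 3. Model formulation

### 3.1. The likelihood

The likelihood is proportional to $\exp\{-\tilde f_Y(Ax)/\sigma^2\}$, where $A$ is any fixed matrix with $p$ columns. We write $\tilde f$ for the deterministic, noise-free counterpart of $\tilde f_Y$, and put $f(x)=\tilde f(Ax)$. Assumption C below gives the required relation between $\tilde f$ and $\tilde f_Y$.

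### 3.2. Bayesian formulation

The parameter space $\mathcal X\subseteq\mathbb R^p$ is a closed convex polyhedron with nonempty interior. The posterior is
$$\Pi(dx\mid Y)\propto\exp\{-\tilde f_Y(Ax)/\sigma^2-g(x)/\gamma^2\}\,\mathbf 1_{\mathcal X}(x)\,dx,\qquad g(x)=\tilde g(Dx)+q^Tx .$$
Any $g$ has this form with $D=I$ and $q=0$. Other choices of $D$ allow $g$ to be affine in some directions. Throughout, $\sigma\to0$ and
$$\gamma=\gamma(\sigma)\to0,\qquad \nu=\sigma^2/\gamma^2\to0. \tag{1}$$
We put $h=f+\nu g$.

Suppose that the penalty is $g+g_1$, where $g_1$ is a maximum of finitely many affine functions. We then use the usual epigraph device. Since $\int_{g_1(x)}^\infty e^{-z/\gamma^2}dz=\gamma^2e^{-g_1(x)/\gamma^2}$, the posterior is exactly the $x$-marginal of the posterior with penalty $g(x)+z$ on the polyhedron $\{(x,z):x\in\mathcal X,\ z\ge g_1(x)\}$. We call this the *lifted model*. It has the form above.

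## 4. Geometrical perspective

### 4.1. Two pixels

**Example 1.** Take the Poisson model with $A=(1,1)$, $x_{\rm true}=0$ and $g(x)=|x-x_0|^2/2$, as in Example 4 of BG. Then $Y=0$ almost surely. The posterior density of $v=x/\sigma^2$ on the quadrant is proportional to
$$\exp\{-v_1-v_2+\nu x_0^Tv-\nu\sigma^2|v|^2/2\}.$$
Thus $v$ converges to a pair of independent $\mathrm{Exp}(1)$ variables, and $(x_1+x_2)/\sigma^2$ converges to $\mathrm{Gamma}(2,1)$. BG give $\mathrm{Exp}(1)$ for this sum, and a point mass for the other coordinate.

The direction $(1,-1)$ is invisible to the likelihood, yet the constraints force it to contract at rate $\sigma^2$. The space must therefore be decomposed using cones of feasible directions, and not kernels alone.

### 4.2. Critical cones

Fix $x^\star\in\mathcal X$ and put $\eta^\star=Ax^\star$. We assume throughout that $\tilde f$ and $\tilde g$ have Lipschitz second derivatives near $\eta^\star$ and $Dx^\star$ respectively. Write
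$$a=\nabla f(x^\star),\qquad b=\nabla g(x^\star),\qquad W=\nabla^2\tilde f(\eta^\star),\qquad B=\nabla^2\tilde g(Dx^\star).$$
Let $T=\{w:n_j^Tw\ge0,\ j\in J\}$ be the tangent cone of $\mathcal X$ at $x^\star$, with $J$ finite and $n_j\ne0$. Then $\mathcal X\subseteq x^\star+T$, and the two sets agree near $x^\star$. Define
$$\mathcal C_1=\{w\in T:a^Tw=0\},\qquad\mathcal C_2=\{w\in T:Aw=0\},\qquad\mathcal C_3=\{w\in\mathcal C_2:b^Tw=0\}.$$
Since $a$ lies in the range of $A^T$, we have $\mathcal C_3\subseteq\mathcal C_2\subseteq\mathcal C_1$. Put $L_i=\operatorname{span}\mathcal C_i$ and $N=\{w\in L_1:Aw=0,\ b^Tw=0\}$.

**Assumption G (geometry).**

- (i) $a^Tw\ge0$ on $T$, and $b^Tw\ge0$ on $\mathcal C_2$.
- (ii) $W$ is positive definite on $AL_1$, and $B$ is positive definite on $DN$.
- (iii) $\mathcal C_3\cap\ker D=\{0\}$.

This assumption is in force from now on. Part (i) gives the first-order conditions for $x^\star$ to minimise $f$, and then to minimise $g$ subject to $Ax=\eta^\star$. In the setting of BG we take $D=I$. Then (iii) is automatic, and (ii) follows from the positive definiteness of their matrices $\Omega_{00}$ and $B_{11}$. Neither $f$ nor $g$ has to be convex.

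Let $P$ and $Q$ be the orthogonal projections onto $AL_1$ and $DN$. The matrices
$$\Omega=A^TPWPA,\qquad\Lambda=D^TQBQD$$
are positive semi-definite.

### 4.3. The centre of the posterior

When $\nu\gg\sigma$, the prior can displace the posterior by more than its width. As is usual in perturbation analysis (Bonnans and Shapiro 2000), the first-order displacement solves a quadratic programme. Let
$$\mathcal D=\operatorname*{argmin}_{d\in\mathcal C_1}\ \{\tfrac12d^T\Omega d+b^Td\}.$$

**Lemma 1.** *The set $\mathcal D$ is a nonempty polyhedron. Fix $d^\star$ in its relative interior, and put*
$$\psi=b+A^TWAd^\star,\qquad\mathcal C_4=\{w\in\mathcal C_1:\psi^Tw=0\}.$$
*Then $\psi^Tw\ge0$ on $\mathcal C_1$, and $\mathcal D=\{d\in\mathcal C_4:Ad=Ad^\star\}$. The recession cone of $\mathcal D$ is $\mathcal C_3$.*

Put $L_4=\operatorname{span}\mathcal C_4$ and $M=\operatorname{span}(\mathcal D-d^\star)$, so that $L_3\subseteq M\subseteq L_4\subseteq L_1$.

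**Definition 1.** A *centring* is a deterministic family $x^\circ=x^\star+w^\circ\in\mathcal X$, indexed by $\sigma$, with $|Aw^\circ|=O(\nu)$ and $|w^\circ|=O(\sqrt\nu)$, together with a decomposition
$$\nabla h(x^\circ)=\ell+A^T\alpha+D^T\beta$$
in which $|\alpha|=O(\sigma)$, $|\beta|=O(\nu\gamma)$, and $\ell^T(w-w^\circ)\ge0$ for all $w\in T$.

**Lemma 2.** *For small $\sigma$, the following are centrings.*

- *(i) Any minimiser $x_\nu$ of $h$ over the intersection of $\mathcal X$ with a small fixed closed ball around $x^\star$, with $\ell=\nabla h(x_\nu)$.*
- *(ii) If $\nu=O(\sigma)$, the point $x^\star$, with $\ell=a+\nu\psi$.*
- *(iii) If $\nu=O(\gamma)$, the point $x^\star+\nu d^\star$, with $\ell=a+\nu\psi$.*

### 4.4. Directions and scales

Given a centring, the size and shape of the posterior of $u=x-x^\circ$ are described by the deterministic set
$$K=\{u\in T-w^\circ:\ \ell^Tu\le\sigma^2,\ \|Au\|_\infty\le\sigma,\ \|Du\|_\infty\le\gamma\}.$$

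**Definition 2.** A *frame* is a basis $e_1,\dots,e_p$, taken from a finite list that does not depend on $\sigma$, together with scales $s_1\ge\dots\ge s_p>0$. Put $Sv=\sum_rs_rv_re_r$. The frame is *adapted* if there is a constant $R$ such that, for small $\sigma$, the set $S^{-1}K$ lies in $\{|v|\le R\}$ and contains a ball of radius $1/R$.

Let $\mathcal F$ be the finite set of nonzero linear forms given by the $n_j$, the rows of $A$ and the rows of $D$. The *width* of $\varphi\in\mathcal F$ is $\operatorname{wid}(\varphi)=\max_K\varphi-\min_K\varphi$, which is found from two linear programmes.

**Proposition 1.** *For any centring and small $\sigma$, the set $K$ is a polytope with nonempty interior and diameter $O(\gamma+\sigma/\gamma)$. Choose $\varphi_p,\varphi_{p-1},\dots,\varphi_1$ from $\mathcal F$ greedily, each having the least width among the forms outside the span of those already chosen. Then the dual basis, with scales $s_r=\operatorname{wid}(\varphi_r)$, is an adapted frame.*

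*Every adapted frame satisfies $\sigma^2\lesssim s_p\le s_1\lesssim\gamma+\sigma/\gamma$.*

## 5. The multiscale Bernstein–von Mises theorem

### 5.1. Assumptions on the likelihood and the prior

Put $\Delta=\tilde f_Y-\tilde f$, and define the normalised score $Z=-\sigma^{-1}P\nabla\Delta(\eta^\star)$.

**Assumption S (smoothness).** With probability tending to one, $\tilde f_Y$ has Lipschitz second derivatives on a fixed neighbourhood of $\eta^\star$, with a fixed Lipschitz constant.

**Assumption C (convergence).** We have $Z=O_P(1)$. There is a deterministic $\chi=\chi(\sigma)\to0$ such that, for each fixed $R'$,
$$|\nabla\Delta(\eta^\star)|+(1+\nu/\sigma)\sup_{|\eta-\eta^\star|\le R'\nu}\|\nabla^2\Delta(\eta)\|=O_P(\chi). \tag{2}$$

**Assumption L (localisation).** At least one of the following holds.

- (L1) The posterior is proper with probability tending to one, and $\Pi(|x-x^\star|>\delta\mid Y)\to0$ in probability for each $\delta>0$.
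- (L2) With probability tending to one, $\tilde f_Y(Ax)+\nu g(x)$ is convex on $\mathcal X$.

In the range of BG, $\nu/\sigma$ is bounded. Given Assumption S, condition (2) then only asks that the first two derivatives of $\Delta$ at $\eta^\star$ tend to zero in probability, which corresponds to their Assumption C. For Gaussian and Poisson data the derivatives of $\Delta$ are $O_P(\sigma)$ uniformly near $\eta^\star$. So Assumption C holds with $\chi=\sigma+\nu$ for every $\gamma$ satisfying (1).

### 5.2. Notation

Given an adapted frame, cut $\{1,\dots,p\}$ into $k$ *blocks* of consecutive indices. Let $\rho$ be the largest ratio $s_{r+1}/s_r$ across a cut, with $\rho=0$ if $k=1$. Let $V_i$ be the span of the basis vectors in block $i$, and write $u=u_1+\dots+u_k$ with $u_i\in V_i$.

Each constraint is assigned to the coarsest block that it involves:
$$J_i=\{j\in J:\ n_j\text{ vanishes on }V_1,\dots,V_{i-1}\text{ but not on }V_i\}.$$
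Define
$$H(u)=\frac{\nabla h(x^\circ)^Tu}{\sigma^2}-\frac{Z^TAu}{\sigma}+\frac{u^T\Omega u}{2\sigma^2}+\frac{u^T\Lambda u}{2\gamma^2}.$$
Let $\mu_i$ be the law on $V_i$ with density proportional to
$$e^{-H(u_i)}\,\mathbf 1\{n_j^T(w^\circ+u_i)\ge0\text{ for all }j\in J_i\}.$$
Total variation distance is the supremum of the difference over events.

### 5.3. The main results

**Theorem 1.** *Let (1) and Assumptions G, S, C and L hold. Take any centring, any adapted frame, and any blocks with $\rho\to0$. Put*
$$\varepsilon=\rho+\gamma+\sigma/\gamma+\chi .$$
*With probability tending to one, the posterior and the $\mu_i$ are well defined. For some fixed $\delta>0$,*
$$\big\|\Pi_{(u_1,\dots,u_k)\mid Y}-\mu_1\otimes\dots\otimes\mu_k\big\|_{TV}\le O_P(\varepsilon)+\Pi(|x-x^\star|>\delta\mid Y).$$
*Under (L2) the last term is also $O_P(\varepsilon)$.*

By Lemma 2(i) and Proposition 1, a centring and an adapted frame always exist. The theorem says that the posterior splits into asymptotically independent parts wherever consecutive scales separate. We next describe the limits of these parts.

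**Theorem 2.** *Let (1) and Assumptions G, S, C and L hold, and put $u=x-x_\nu$. Every sequence $\sigma\to0$ has a subsequence with the following property. There are a fixed decomposition $\mathbb R^p=V_1\oplus\dots\oplus V_k$ and deterministic scales $t_i$, with $t_{i+1}/t_i\to0$, such that*
$$\big\|\Pi_{(u_1/t_1,\dots,u_k/t_k)\mid Y}-\mu_1^\star\otimes\dots\otimes\mu_k^\star\big\|_{TV}\to0\quad\text{in probability}. \tag{3}$$
*Here $\mu_i^\star$ has density on $V_i$ proportional to*
$$\mathbf 1_{\mathcal P_i}(v)\exp\big\{-\lambda_i^Tv+\theta_iZ^TAv-\tfrac12\theta_i^2v^T\Omega v-\tfrac12\vartheta_i^2v^T\Lambda v\big\}. \tag{4}$$
*The parameters $\mathcal P_i,\lambda_i,\theta_i,\vartheta_i$ are deterministic, and $\mathcal P_i$ is a polyhedron with nonempty interior in $V_i$. At most one $\theta_i$ is nonzero, and for it $t_i\asymp\sigma$. At most one $\vartheta_i$ is nonzero, and for it $t_i\asymp\gamma$.*

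*Suppose also that $\tilde f$ and $\tilde g$ are real analytic near $\eta^\star$ and $Dx^\star$, and that $\gamma=\gamma_0\sigma^\tau$ with $\gamma_0>0$ and $0<\tau<1$. Then, for a suitable choice of the minimiser $x_\nu$, no subsequence is needed and each $t_i$ can be taken to be a power of $\sigma$.*

The data thus enter at most one factor. A factor at any scale other than $\sigma$ or $\gamma$ is a uniform or exponentially tilted law on a polyhedron.

For the closed forms, $L\ominus L'$ denotes the orthogonal complement of $L'$ in $L$. Square brackets denote the orthogonal projection of a set onto the block concerned.

**Theorem 3.** *Let (1) and Assumptions G, S, C and L hold. Suppose that the limits*
$$c=\lim\nu/\sigma=\lim\sigma/\gamma^2\in[0,\infty],\qquad c'=\lim\nu/\gamma=\lim\sigma^2/\gamma^3\in[0,\infty)$$
*exist. Put $u=x-x^\star$ if $c<\infty$, and $u=x-x^\star-\nu d^\star$ if $c=\infty$. Then (3) holds without passing to a subsequence, with the factors below. Blocks of dimension zero are omitted.*

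| Regime | Block | Scale | Support | Log density, up to a constant |
|---|---|---|---|---|
| (a) $c=0$ | $L_3$ | $\gamma$ | $\mathcal C_3$ | $-\frac12v^T\Lambda v$ |
| | $L_2\ominus L_3$ | $\gamma^2$ | $[\mathcal C_2]$ | $-b^Tv$ |
| | $L_1\ominus L_2$ | $\sigma$ | $[\mathcal C_1]$ | $Z^TAv-\frac12v^T\Omega v$ |
| (b) $0<c<\infty$ | $L_3$ | $\gamma$ | $\mathcal C_3$ | $-\frac12v^T\Lambda v$ |
| | $L_1\ominus L_3$ | $\sigma$ | $[\mathcal C_1]$ | $Z^TAv-c\,b^Tv-\frac12v^T\Omega v$ |
| (c) $c=\infty$, $c'=0$ | $L_3$ | $\gamma$ | $\mathcal C_3$ | $-\frac12v^T\Lambda v$ |
| | $M\ominus L_3$ | $\nu$ | $[\mathcal D-d^\star]$ | $0$ |
| | $L_4\ominus M$ | $\sigma$ | $[\mathcal C_4+\mathbb Rd^\star]$ | $Z^TAv-\frac12v^T\Omega v$ |
| | $L_1\ominus L_4$ | $\gamma^2$ | $[\mathcal C_1]$ | $-\psi^Tv$ |
| (d) $c'>0$ | $M$ | $\gamma$ | $c'(\mathcal D-d^\star)$ | $-c'(Dd^\star)^TBDv-\frac12v^T\Lambda v$ |
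| | $L_4\ominus M$ | $\sigma$ | $[\mathcal C_4+\mathbb Rd^\star]$ | $Z^TAv-\frac12v^T\Omega v$ |
| | $L_1\ominus L_4$ | $\gamma^2$ | $[\mathcal C_1]$ | $-\psi^Tv$ |
| Last block in every regime | $L_1^\perp$ | $\sigma^2$ | $[T]$ | $-a^Tv$ |

Regimes (a) and (b) make up the range of BG, and they give the Gaussian limit of BG when $x^\star$ is interior. On the boundary, the dimensions are those of the cones, no support degenerates, and the block at scale $\gamma^2$ is not restricted to one dimension. Regimes (c) and (d) lie outside that range, and (d) is the balanced choice $\gamma\asymp\sigma^{2/3}$.

### 5.4. Examples of further scales

**Example 2 (a uniform factor).** Let $Y\sim\mathcal N(x_1+x_2,\sigma^2)$ with $\mathcal X=[0,\infty)^2$, $x_{\rm true}=0$ and $g(x)=|x-(1,1)^T|^2/2$. Then $Z=Y/\sigma$, $\mathcal C_1=\mathcal C_4=\mathcal X$, $\mathcal C_2=\{0\}$ and $\mathcal D=\{d\ge0:d_1+d_2=1\}$.

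For $c<\infty$, both coordinates have scale $\sigma$. The limiting density of $z=(x_1+x_2)/\sigma$ is proportional to $z\,e^{-(z-Z-c)^2/2}$ on $z>0$, which is not a truncated Gaussian.

For $c=\infty$, the variable $(x_1+x_2-\nu)/\sigma$ is asymptotically $\mathcal N(Z,1)$ and independent of $x_1-x_2$. In regime (c), $(x_1-x_2)/\nu$ is asymptotically uniform on $[-1,1]$. In regime (d), $(x_1-x_2)/\gamma$ is asymptotically $\mathcal N(0,2)$ truncated to $[-c',c']$.

**Example 3 (as many scales as coordinates).** Let $x=(x_0,\dots,x_m)\in[-1,1]\times[0,1]^m$, $Y\sim\mathcal N(x,\sigma^2I)$, $x_{\rm true}=0$ and
$$g(x)=-x_0+\sum_{j=1}^mx_0^{\,j}x_j+\tfrac12G|x|^2,$$
where the constant $G$ is large enough to make $g$ convex on $\mathcal X$. Put $z=\nu/(1+G\nu)$. Then $x^\circ=(z,0,\dots,0)$ is a centring, with $\ell=\nabla h(x^\circ)=(0,\nu z,\dots,\nu z^m)$. The standard basis is adapted, with scale $\sigma$ for $x_0$ and $\min(\sigma,\sigma^2/\nu^{j+1})$ for $x_j$.

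Let $\gamma=\sigma^\tau$ and $\tau_j=1-1/(2j+2)$. Theorem 1 gives, for $j\ge1$:

- if $\tau<\tau_j$, then $x_j/\sigma$ is asymptotically $\mathcal N(Y_j/\sigma,1)$ truncated to $[0,\infty)$;
- if $\tau>\tau_j$, then $\nu^{j+1}x_j/\sigma^2$ is asymptotically $\mathrm{Exp}(1)$.

For $\tau>\tau_m$ all $m+1$ coordinates have different scales. The limit of $x_m$ is then governed by a derivative of $g$ at $x^\star$ of order $m+1$.

## 6. The multiscale theorem for SPECT

### 6.1. Approximation of the posterior distribution

**Corollary 1.** *In the model of Section 2, let $A$ have no zero column, let the graph of neighbouring pixels be connected, and let $x_{\rm true}\ge0$ be arbitrary. Let $x^\star$ minimise $g$ over $\{x\ge0:Ax=Ax_{\rm true}\}$.*

*For the Gaussian and log cosh priors, Assumptions G, S, C and (L2) hold for every $\gamma$ satisfying (1), as does the analyticity condition of Theorem 2. The error in Theorem 1 is $O_P(\rho+\gamma+\sigma/\gamma)$. The same is true of the lifted model for the median prior, provided $x^\star$ is unique.*

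To verify this, let $I_0=\{i:\eta_i^\star=0\}$. Almost surely $Y_i=0$ for $i\in I_0$, so
$$\tilde f(\eta)=\sum_i\eta_i-\sum_{i\notin I_0}\eta_i^\star\log\eta_i,\qquad\Delta(\eta)=-\sum_{i\notin I_0}(Y_i-\eta_i^\star)\log\eta_i .$$
Since $Y-\eta^\star=O_P(\sigma)$, Assumptions S and C hold with $\chi=\sigma+\nu$. Convexity and analyticity are clear.

We have $a_j=\sum_{i\in I_0}A_{ij}\ge0$, and $x_j^\star=0$ for $j$ in $I_1=\{j:a_j>0\}$. Together with the optimality of $x^\star$, this gives G(i). It also gives $L_1=\{w:w_j=0,\ j\in I_1\}$. Vectors in $AL_1$ therefore vanish on $I_0$, so $W$ is positive definite on $AL_1$.

For the smooth priors, let $D$ be the matrix of neighbour differences. Then $B$ is positive definite. Also $\ker A\cap\ker D=\{0\}$, because $\ker D$ consists of the constant images. For the lifted median prior take $D=0$. The space $AL_1$ is unchanged, and G(iii) says exactly that the minimiser $x^\star$ is unique.

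### 6.2. Practical implications

Consider the smooth priors in any regime of Theorem 3. The last block consists of the pixels in $I_1$, namely those seen by a detector with zero mean count. The variables $x_j/\sigma^2$, $j\in I_1$, are asymptotically independent $\mathrm{Exp}(a_j)$, even when the likelihood cannot tell these pixels apart.

In regimes (c) and (d), the posterior of $Ax$ lies within $O_P(\sigma)$ of $\eta^\star+\nu Ad^\star$, and $\nu\gg\sigma$. Hence, if $\varphi^TAd^\star\ne0$, equal-tailed credible intervals of fixed level for the identifiable quantity $\varphi^TAx$ have coverage tending to zero.

## 7. Discussion

The factorisation has a simple cause. The constraints and the two quadratic terms are built from finitely many fixed linear forms. Once the scales separate, each form is dominated by the coarsest block on which it is nonzero.

Several restrictions remain. The dimension and the true value are fixed, and the constants depend on them. The second-order condition G(ii) is used throughout, and we do not claim that the error bound is optimal in every model. We do not cover the curved constraints and non-smooth likelihoods of Brunel (2026), or the priors with boundary zeros and poles of Bochkina and Green (2014). Extending those results to the non-identifiable setting is a natural next step.

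## APPENDIX: PROOFS

The letters $C$ and $\kappa$ denote positive constants that do not depend on $\sigma$ and may change from line to line. All statements are for sufficiently small $\sigma$. We often use the identities $\sigma^2=\nu\gamma^2$ and $\sqrt\nu=\sigma/\gamma$.

### A.1. Proofs for Section 4

We begin with four elementary facts.

**(F1)** Every $w\in T$ can be written as $w=w'+w''$ with $w'\in\mathcal C_1$ and $|w''|\le Ca^Tw''=Ca^Tw$.

To see this, express $w$ as a nonnegative combination of a fixed finite set of generators of $T$. Collect in $w''$ the generators on which $a$ is positive.

**(F2)** For $w\in T$, $\ |w|\le C(|Aw|+|b^Tw|+|Dw|)$.

By G(iii) the right side vanishes on $T$ only at $0$, and the claim follows by compactness and homogeneity.

**(F3)** For all $u$, $\ \operatorname{dist}(u,N)\le C(\operatorname{dist}(u,L_1)+|Au|+|b^Tu|)$.

The two sides are seminorms with the same kernel.

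**(F4)** For all $u$,
$$|u^T(A^TWA-\Omega)u|\le C|Au|\operatorname{dist}(u,L_1),\qquad u^TA^TWAu\ge\kappa|Au|^2-C\operatorname{dist}(u,L_1)^2 .$$
The same holds with $(D,B,\Lambda,N)$ in place of $(A,W,\Omega,L_1)$.

These follow from G(ii) and the bounds $|(I-P)Au|\le C\operatorname{dist}(u,L_1)$ and $|(I-Q)Du|\le C\operatorname{dist}(u,N)$.

By G(i) and Farkas' lemma we can also write
$$b=\zeta+A^T\lambda_0,\qquad\text{with }\zeta^Tw\ge0\text{ on }T. \tag{5}$$

**Proof of Lemma 1.** By (5) and G(ii), the objective is at least $\kappa|Ad|^2-C|Ad|$ on $\mathcal C_1$. A quadratic function bounded below on a nonempty polyhedron attains its minimum (Frank and Wolfe 1956). So $\mathcal D$ is nonempty, and it is convex.

On $L_1$, the derivative of the objective at $d^\star$ is the linear form $\psi$. The first-order conditions on the cone $\mathcal C_1$ give $\psi^Tw\ge0$ on $\mathcal C_1$ and $\psi^Td^\star=0$. Hence the objective at $d\in\mathcal C_1$ exceeds its minimum by
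$$\psi^Td+\tfrac12(d-d^\star)^T\Omega(d-d^\star).$$
This vanishes exactly when $d\in\mathcal C_4$ and $Ad=Ad^\star$. The recession cone of $\mathcal D$ is $\mathcal C_4\cap\ker A$. It equals $\mathcal C_3$ because $\psi$ and $b$ agree on $\ker A$. ∎

**Proof of Lemma 2.** (i) Let $w\in T$ with $|w|\le\delta$. By (F1), (F3) and (5),
$$\operatorname{dist}(w,L_1)^2\le C\delta\,a^Tw,\qquad\operatorname{dist}(w,N)^2\le C(\delta\,a^Tw+\delta\,\zeta^Tw+|Aw|^2).$$
The second-order Taylor expansion of $h$ at $x^\star$ has remainder at most $C\delta(|Aw|^2+\nu|Dw|^2)$. Using (F4), we obtain for small $\delta$ and $\nu$
$$h(x^\star+w)-h(x^\star)\ge\kappa\big(a^Tw+\nu\zeta^Tw+|Aw|^2+\nu|Dw|^2\big)-C\nu|Aw| .$$
At $w^\circ=x_\nu-x^\star$ the left side is nonpositive. This gives $|Aw^\circ|\le C\nu$, and then $\zeta^Tw^\circ\le C\nu$ and $|Dw^\circ|\le C\sqrt\nu$. By (F2) and (5), $|w^\circ|\le C\sqrt\nu$. Thus $x_\nu$ is interior to the ball, and the first-order condition at $x_\nu$ is the required inequality for $\ell$.

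(ii) and (iii). By (F1) and Lemma 1, $\psi^Tw\ge-Ca^Tw$ on $T$. So $\ell=a+\nu\psi$ is nonnegative on $T$, and it vanishes at $0$ and at $\nu d^\star$. In (ii), take $\alpha=-\nu WAd^\star$ and $\beta=0$. In (iii), expanding the two gradients gives the decomposition with
$$\alpha=O(\nu^2),\qquad\beta=\nu^2BDd^\star+O(\nu^3). \tag{6}$$
These have the required orders, because $\nu^2=O(\nu\gamma)$ and $\nu\gamma=\sigma\sqrt\nu=o(\sigma)$. ∎

For a given centring, put
$$\xi_1=\ell^Tu/\sigma^2,\qquad\xi_2=|Au|/\sigma,\qquad\xi_3=|Du|/\gamma .$$
All three are nonnegative on $T-w^\circ$. The next lemma controls the directions in which $W$ and $B$ may fail to be positive.

**Lemma 3.** *For $u\in T-w^\circ$,*
$$\operatorname{dist}(u,L_1)\le C\sigma^2\xi_1,\qquad|b^Tu|+\operatorname{dist}(u,N)\le C\big[\gamma^2\xi_1+(\gamma^2+\sigma)(\xi_2+\xi_3)\big].$$

**Proof.** Decompose $w\in T$ as in (F1). Since $\ell\to a$,
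$$\ell^T(w-w^\circ)=\ell^T(w'-w^\circ)+\ell^Tw''\ge\kappa|w''| .$$
Taking $w=w^\circ$ shows that $w^\circ\in\mathcal C_1$. Taking $w=w^\circ+u$ then gives the first bound.

Next,
$$\nu b^Tu=\ell^Tu+\alpha^TAu+\beta^TDu-a^Tu-(\nabla f(x^\circ)-a)^Tu-\nu(\nabla g(x^\circ)-b)^Tu .$$
Since $a$ vanishes on $L_1$, we have $|a^Tu|\le C\sigma^2\xi_1$. Up to constants, the six terms are therefore bounded by
$$\sigma^2\xi_1,\quad\sigma^2\xi_2,\quad\sigma^2\xi_3,\quad\sigma^2\xi_1,\quad\nu\sigma\xi_2,\quad\nu\sigma\xi_3 .$$
Divide by $\nu$ and apply (F3). ∎

**Proof of Proposition 1.** On $K$ the $\xi_i$ are bounded. Lemma 3 and (F2), applied to $w=w^\circ+u$, give $|u|\le C(\gamma+\sqrt\nu)$. Also $T\subseteq T-w^\circ$, so $K$ contains $\{u\in T:|u|\le\kappa\sigma^2\}$, and hence a ball of radius comparable to $\sigma^2$. This proves the claims about $K$. It also proves the bounds on the scales of any adapted frame.

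The forms in $\mathcal F$ span the dual space. Indeed, if they all vanish at $w$, then $\pm w\in\mathcal C_2$, so $b^Tw=0$ by G(i), and $w=0$ by G(iii). The greedy rule therefore produces a basis from a finite list, with $s_1\ge\dots\ge s_p>0$. Since $0\in K$, we have $S^{-1}K\subseteq[-1,1]^p$.

It remains to find a ball. Each $\varphi\in\mathcal F$ was a candidate at the step at which it entered the span of the chosen forms. It is thus a combination of forms $\varphi_r$ with $s_r\le\operatorname{wid}(\varphi)$, and the coefficients come from a finite set. Hence
$$|\varphi(Sv)|\le C\operatorname{wid}(\varphi)|v|. \tag{7}$$
By Definition 1 and Farkas' lemma, $\ell=\sum_jz_jn_j$ with $z_j\ge0$ and $z_jn_j^Tw^\circ=0$. On $K$ the terms $z_jn_j^Tu$ are nonnegative, and their sum is at most $\sigma^2$. So $z_j\operatorname{wid}(n_j)\le\sigma^2$, and (7) gives
$$|\ell^TSv|\le C\sigma^2|v|. \tag{8}$$

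Let $\bar u$ be the average of the following $4|\mathcal F|$ points of $K$: a maximiser and a minimiser of each $\varphi\in\mathcal F$, and $2|\mathcal F|$ copies of $0$. Then $\ell^T\bar u\le\sigma^2/2$. Each other nontrivial inequality defining $K$ bounds some $\varphi\in\mathcal F$, and its slack at $\bar u$ is at least $\operatorname{wid}(\varphi)/(4|\mathcal F|)$. By (7) and (8), $\bar u+Sv\in K$ whenever $|v|\le\kappa$. ∎

### A.2. Bounds on the log posterior density

Fix a centring, an adapted frame, and blocks with $\rho\to0$. Write $u=Sv$. Choose $R'$ with $|Aw^\circ|\le R'\nu$.

For a constant $m_0$, let $\mathcal A$ be the event that the smoothness in Assumption S holds, that $|Z|\le m_0$, and that the left side of (2) is at most $m_0\chi$. Taking $m_0$ large makes $\liminf\mathbb P(\mathcal A)$ as close to one as we wish. We work on $\mathcal A$. From now on constants may depend on $m_0$, except for those written $C_0$.

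Let $E(u)$ be the negative log posterior density at $x^\circ+u$, with the additive constant chosen so that $E(0)=0$. Put
$$E_0(u)=\sum_iH(u_i),\qquad U=\{u\in T-w^\circ:|u|\le2\delta\}.$$
For small $\delta$ we have $x^\circ+U\subseteq\mathcal X$.

The linear maps $v\mapsto\ell^TSv/\sigma^2$, $ASv/\sigma$ and $DSv/\gamma$ are bounded on a ball of radius $1/R$. Their norms are therefore bounded:
$$|\xi_1|+\xi_2+\xi_3\le C|v|\qquad\text{for all }v. \tag{9}$$
In particular, $E_0(Sv)$ is a convex quadratic polynomial in $v$ with bounded coefficients, and it vanishes at $0$.

**Lemma 4.** *There is $\delta>0$, not depending on $m_0$, such that on $\mathcal A$ and for all $u\in U$,*
$$E(u)\ge\kappa|v|-C,\qquad|E(u)-E_0(u)|\le C\varepsilon(1+|v|)^3 .$$

**Proof.** By (2), $|\nabla\Delta(Ax^\circ)-\nabla\Delta(\eta^\star)|\le C\chi\sigma$. By (2) and Lemma 3, $|\nabla\Delta(\eta^\star)^T(I-P)Au|\le C\chi\sigma^2\xi_1$. Taylor expansion at $x^\circ$ therefore gives
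$$E(u)=\frac{\nabla h(x^\circ)^Tu}{\sigma^2}-\frac{Z^TAu}{\sigma}+\frac{u^TA^TWAu}{2\sigma^2}+\frac{u^TD^TBDu}{2\gamma^2}+\mathrm{Rem}, \tag{10}$$
where
$$|\mathrm{Rem}|\le C\chi(\xi_1+\xi_2)+C(\chi+\sqrt\nu)(\xi_2^2+\xi_3^2)+C_0(\sigma\xi_2^3+\gamma\xi_3^3).$$

*Lower bound.* The two linear terms in (10) sum to at least $\xi_1-C(\xi_2+\xi_3)$. On $U$, the cubic terms of the remainder are at most $C_0\delta(\xi_2^2+\xi_3^2)$.

If $d,d_1,d_2\ge0$ satisfy $d\le d_1+d_2$ and $d\le2\delta$, then $d^2\le4\delta d_1+d_2^2$. With Lemma 3 this gives
$$\frac{\operatorname{dist}(u,L_1)^2}{\sigma^2}+\frac{\operatorname{dist}(u,N)^2}{\gamma^2}\le C_0\delta\,\xi_1+C_0(\gamma+\sigma/\gamma)^2(\xi_2^2+\xi_3^2).$$
Apply (F4), whose constants do not depend on $m_0$. Taking first $\delta$ and then $\sigma$ small, we obtain $E\ge\kappa\Phi-C$, where $\Phi=\xi_1+\xi_2^2+\xi_3^2$.

On $T-w^\circ$ the function $\Phi$ is convex and nonnegative, vanishes at $0$, and exceeds $1$ outside $K$. Hence $\Phi\ge|v|/(2R)$ when $|v|\ge2R$. The lower bound follows.

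*Approximation.* By (9), $|\mathrm{Rem}|\le C\varepsilon(1+|v|)^3$. By (F4), Lemma 3 and (9), replacing $A^TWA$ and $D^TBD$ in (10) by $\Omega$ and $\Lambda$ costs at most $C(\gamma+\sigma/\gamma)|v|^2$. So $|E-H|\le C\varepsilon(1+|v|)^3$.

The difference $H-E_0$ consists of the terms $u_i^T\Omega u_{i'}/\sigma^2$ and $u_i^T\Lambda u_{i'}/\gamma^2$ with $i<i'$. The first is zero if $A$ vanishes on $V_i$. Otherwise some $e_r$ in block $i$ has $|Ae_r|\ge\kappa$, because the list of bases is finite. Then (9) forces $s_r\le C\sigma$, so $|Au_{i'}|\le C\rho\sigma|v|$. Since $|Au_i|\le C\sigma|v|$ by (9), the term is at most $C\rho|v|^2$ in absolute value. The same argument applies with $D$ and $\gamma$. ∎

### A.3. Proofs for Section 5.3

**Proof of Theorem 1.** We regard $E$ and $E_0$ as functions of $v$. Let $\mathcal P=S^{-1}(T-w^\circ)$, and let $\mathcal P_0$ be the product of the sets defining the $\mu_i$, expressed in the variable $v$. Both are convex and contain $0$.

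*Step 1: the two supports.* Divide constraint $j$ by $|S^Tn_j|$. Then
$$\mathcal P=\{v:m_j^Tv+r_j\ge0,\ j\in J\},\qquad\mathcal P_0=\{v:\bar m_j^Tv+r_j\ge0,\ j\in J\},$$
where $|m_j|=1$ and $r_j\ge0$. For $j\in J_i$, the vector $\bar m_j$ is obtained from $m_j$ by setting its entries in blocks after $i$ to zero. Some $e_r$ in block $i$ has $|n_j^Te_r|\ge\kappa$, and all scales in later blocks are at most $\rho s_r$. Hence
$$|m_j-\bar m_j|\le C\rho. \tag{11}$$

*Step 2: a lower bound for $E_0$.* Let $\bar v$ be the centre of a ball of radius $1/R$ in $S^{-1}K$, so that $m_j^T\bar v+r_j\ge1/R$ for all $j$. Fix $R_1$, and let $v\in\mathcal P_0$ with $|v|=R_1$. By (11), the point $v'=(1-z)v+z\bar v$ lies in $\mathcal P$ for $z=C\rho R_1R$, which tends to zero. Since $s_1\to0$, we have $Sv'\in U$. The coefficients of $E_0$ are bounded, so Lemma 4 gives, uniformly in such $v$,
$$E_0(v)\ge E(v')-o(1)\ge\kappa R_1-C-o(1).$$
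For a large fixed $R_1$ this is at least $1$. Convexity along rays from $0$ then yields
$$E_0(v)\ge\kappa|v|-C\qquad\text{on }\mathcal P_0. \tag{12}$$

*Step 3: comparison of densities.* Put $\pi=e^{-E}\mathbf 1_{S^{-1}U}$ and $\pi_0=e^{-E_0}\mathbf 1_{\mathcal P_0}$. Both are at most $Ce^{-\kappa|v|}$. We bound $\int|\pi-\pi_0|$ over three regions.

- On $S^{-1}U\cap\mathcal P_0$, we have $|\pi-\pi_0|\le|E-E_0|\max(\pi,\pi_0)$. By Lemma 4 this integrates to $O(\varepsilon)$.
- By (11), the symmetric difference of $\mathcal P$ and $\mathcal P_0$ lies in the union of the sets $\{|m_j^Tv+r_j|\le C\rho|v|\}$. For an integer $l\ge1$, each of these meets the shell $l-1\le|v|\le l$ in volume at most $C\rho l^p$. The total contribution is at most $C\rho\sum_ll^pe^{-\kappa l}=O(\rho)$.
- On $\mathcal P\setminus S^{-1}U$ we have $|v|\ge\kappa/s_1\ge\kappa/\varepsilon$, by Proposition 1. The contribution is $O(\varepsilon)$.

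Thus $\int|\pi-\pi_0|\le C\varepsilon$. On the ball around $\bar v$, Lemma 4 gives $E\le C$. So $\int\pi\ge\kappa$, and hence also $\int\pi_0\ge\kappa$. The normalised densities therefore differ by $O(\varepsilon)$ in $L^1$.

After normalisation, $\pi_0$ is the density of $\bigotimes_i\mu_i$, and $\pi$ is the density of the posterior conditioned on $u\in U$. The conditioning changes the posterior by at most $\Pi(|x-x^\star|>\delta\mid Y)$ in total variation. This proves the stated bound.

*Step 4: the convex case.* We use the standard convexity argument for tails (Hjort and Pollard 1993; Brunel 2026). Let $u\in\mathcal X-x^\circ$ with $|u|>2\delta$, and put $z=2\delta/|u|$. Under (L2),
$$E(u)\ge E(zu)/z\ge\kappa|v|-C|u|\ge\tfrac12\kappa|v|,$$
because $|u|\le Cs_1|v|$ and $s_1\to0$. So the posterior is proper. As for the third region in Step 3, it gives mass $O(\varepsilon)$ to $\{|u|>\delta/2\}$, and this set contains $\{|x-x^\star|>\delta\}$. ∎

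**Lemma 5.** *In Theorem 1, let the basis and the blocks be fixed, and let all scales in block $i$ equal $t_i$. Suppose that, for each $i$:*

- *the linear form $t_i\nabla h(x^\circ)/\sigma^2$ converges on $V_i$ to $\lambda_i$;*
- *$t_i/\sigma\to\theta_i$ if $AV_i\ne\{0\}$, and $t_i/\gamma\to\vartheta_i$ if $DV_i\ne\{0\}$, these parameters being set to $0$ otherwise;*
- *$n_j^Tw^\circ/t_i\to r_j^\star\in[0,\infty]$ for each $j\in J_i$.*

*Then (3) and (4) hold with $\mathcal P_i=\{v\in V_i:n_j^Tv\ge-r_j^\star,\ j\in J_i\}$, and these sets have nonempty interior.*

**Proof.** By (9), $\theta_i$ and $\vartheta_i$ are finite. The function $\pi_0$ depends on the data only through $Z$. For $z\in AL_1$, apply the preceding proof to the artificial choice $\tilde f_Y(\eta)=\tilde f(\eta)-\sigma z^T\eta$, for which $Z=z$. This shows that (12) and $\int\pi_0\ge\kappa$ hold uniformly over $|z|\le m_0$.

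Off finitely many hyperplanes, $\pi_0$ converges pointwise to the product of the functions (4), uniformly in such $z$. Dominated convergence gives convergence in $L^1$, again uniformly in $z$. The limit has a finite positive integral, so each $\mathcal P_i$ has nonempty interior. Since $Z=O_P(1)$, Theorem 1 gives (3). ∎

**Proof of Theorem 2.** Use the centring $x_\nu$ and the greedy frame. Pass to a subsequence on which the basis is constant and every ratio $s_{r+1}/s_r$ converges. Cut wherever the limit is zero. Replace the scales in each block by the largest of them, $t_i$. The frame remains adapted, and $\rho\to0$.

By (9) and Definition 1, the quantities in the first two conditions of Lemma 5 are bounded. All three conditions therefore hold along a further subsequence, and (3) follows. Since the $t_i$ are of different orders, at most one is of order $\sigma$ and at most one is of order $\gamma$.

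For the last assertion we use the real field expanded by the restricted analytic functions and all real power functions. This structure is o-minimal and polynomially bounded (Miller 1994). It has the following properties (van den Dries and Miller 1996):

- a definable family of nonempty sets has a definable selection;
- as $\sigma\downarrow0$, a definable real function of $\sigma$ is either eventually zero or asymptotic to a nonzero multiple of a real power of $\sigma$.

The sets of minimisers in Lemma 2(i) form a definable family, so $x_\nu$ can be chosen definably. Then $K$ and the widths are definable. The ordering of the widths is eventually constant, and so is the greedy basis if ties are broken by a fixed rule. Each scale is asymptotic to a multiple of a power of $\sigma$, and we take $t_i$ to be the power common to block $i$. Every quantity for which a subsequence was extracted above is now definable, and therefore converges in the extended real line. ∎

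**Proof of Theorem 3.** Use the centring of Lemma 2(ii) if $c<\infty$, and that of Lemma 2(iii) otherwise. In both cases $\ell=a+\nu\psi$. Take orthonormal bases of the listed blocks. In each regime the listed scales are of strictly decreasing order, so $\rho\to0$. We check the three conditions of Lemma 5, and then that the frame is adapted.

*Supports.* Each $\mathcal C_i$ is the intersection of $T$ with a subspace, so $\mathcal C_i=T\cap L_i$. Let $\mathcal C'\subseteq\mathcal C$ be two cones from $T,\mathcal C_1,\dots,\mathcal C_4$, with spans $L'\subseteq L$. Then the projection of $\mathcal C$ onto $L\ominus L'$ is
$$\{v\in L\ominus L':\ n_j^Tv\ge0\text{ for all }n_j\text{ vanishing on }L'\}. \tag{13}$$
One inclusion is clear. For the other, take $w_0$ in the relative interior of $\mathcal C'$. Every $n_j$ that does not vanish on $L'$ is positive at $w_0$, so $v+zw_0\in\mathcal C$ for large $z$.

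In regimes (a) and (b) we have $w^\circ=0$, so every $r_j^\star$ is zero. The first support is $\mathcal C_3$, and (13) gives the others.

In regimes (c) and (d) we have $w^\circ=\nu d^\star\in L_4$. So $r_j^\star=0$ in the last two blocks, and (13) applies to them.

In the block $L_4\ominus M$ we have $r_j^\star=\infty$ unless $n_j^Td^\star=0$. Any $n_j$ with $n_j^Td^\star=0$ vanishes on $M$, because $d^\star$ is relatively interior to $\mathcal D$. Moreover
$$\{w\in L_4:\ n_j^Tw\ge0\text{ whenever }n_j^Td^\star=0\}=\mathcal C_4+\mathbb Rd^\star .$$
This set is invariant under translation by $M$. Its intersection with the block is therefore its projection, as listed.

Finally, $\mathcal D-d^\star=\{w\in M:n_j^T(d^\star+w)\ge0,\ j\in J\}$. In (d), the first block has $r_j^\star=c'n_j^Td^\star$, which gives $c'(\mathcal D-d^\star)$. In (c), the first block has $r_j^\star=0$, which gives $\mathcal C_3$. The second block has $r_j^\star=n_j^Td^\star$, and the argument for (13) gives $[\mathcal D-d^\star]$.

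*Exponents.* The form $a$ vanishes on $L_1$, the form $\psi$ vanishes on $L_4\supseteq L_3$, and $A$ vanishes on $L_2$ and on $M$.

In (a) and (b), $\nabla h(x^\circ)/\sigma^2=a/\sigma^2+b/\gamma^2$. Multiplying by the listed scales gives the listed linear terms in the limit.

In (c) and (d), equation (6) gives
$$\frac{\nabla h(x^\circ)^Tu}{\sigma^2}=\frac{a^Tu}{\sigma^2}+\frac{\psi^Tu}{\gamma^2}+c'\,\frac{(Dd^\star)^TBDu}{\gamma}+o(\xi_2+\xi_3),$$
which again gives the listed terms. In every regime, the score and $\Omega$ survive only in the block of scale $\sigma$, and $\Lambda$ survives only in the block of scale $\gamma$.

*Adaptedness.* Divide constraint $j\in J_i$ by $t_i$. The inequalities defining $S^{-1}K$ then converge, those with $r_j^\star=\infty$ becoming void. They define a limit set $K_\infty$. In it each component lies in its listed support, and
$$a^Tv_{(\sigma^2)}+\psi^Tv_{(\gamma^2)}\le1,\qquad\|Av_{(\sigma)}\|_\infty\le1,\qquad\|Dv_{(\gamma)}\|_\infty\le1 .$$
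Here $v_{(t)}$ is the component of scale $t$, and in (b) we read $v_{(\gamma^2)}$ as $c\,v_{(\sigma)}$.

Each support contains $0$ and has nonempty interior in its block. So all the limiting inequalities are strict at some point, and $S^{-1}K$ eventually contains a fixed ball around that point.

The sets $S^{-1}K$ are convex and contain $0$. If they were not uniformly bounded, $K_\infty$ would have a nonzero recession direction $v$. The terms $a^Tv_{(\sigma^2)}$ and $\psi^Tv_{(\gamma^2)}$ are nonnegative on their supports, so both would vanish. We would also have $Av_{(\sigma)}=0$ and $Dv_{(\gamma)}=0$. We show that every component of $v$ is then zero.

- The component $v_{(\sigma^2)}$ is the projection of some $w\in T$ with $a^Tw=0$. Then $w\in\mathcal C_1$, so the projection is zero.
- The same argument applies to the block of scale $\gamma^2$. It uses $\psi$ with the pair $\mathcal C_3\subseteq\mathcal C_2$ in (a), and with the pair $\mathcal C_4\subseteq\mathcal C_1$ in (c) and (d).
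- In (a) and (b), $v_{(\sigma)}$ is the projection of some $w\in\mathcal C_1$ with $Aw=0$, so $w\in\mathcal C_2$. In (b) we also have $b^Tw=\psi^Tw=0$, so $w\in\mathcal C_3$. In either case the projection is zero.
- In (c) and (d), $d^\star+zv_{(\sigma)}\in\mathcal C_4$ for small $z>0$. Since $Av_{(\sigma)}=0$, this point lies in $\mathcal D$. Hence $v_{(\sigma)}\in M$, and so it is zero.
- In (c), the support $[\mathcal D-d^\star]$ is bounded, because $\mathcal D$ is the sum of a polytope and $\mathcal C_3$. So $v_{(\nu)}=0$.
- In every regime, $v_{(\gamma)}\in\mathcal C_3\cap\ker D=\{0\}$.

This contradicts $v\ne0$. The frame is therefore adapted, and Lemma 5 completes the proof. ∎

## REFERENCES

Bochkina, N. (2013). Consistency of the posterior distribution in generalized linear inverse problems. *Inverse Problems*, **29**, 095010.

Bochkina, N. and Green, P. J. (2012). The Bernstein–von Mises theorem for non-regular generalised linear inverse problems. Manuscript, people.maths.bris.ac.uk/~mapjg/papers/BochkinaGreen_AoS.pdf.

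Bochkina, N. A. and Green, P. J. (2014). The Bernstein–von Mises theorem and nonregular models. *Annals of Statistics*, **42**, 1850–78.

Bonnans, J. F. and Shapiro, A. (2000). *Perturbation Analysis of Optimization Problems*. Springer, New York.

Brunel, V.-E. (2026). Bernstein–von Mises theorem for log-concave posteriors. arXiv:2602.10256.

Frank, M. and Wolfe, P. (1956). An algorithm for quadratic programming. *Naval Research Logistics Quarterly*, **3**, 95–110.

Green, P. J. (1990). Bayesian reconstructions from emission tomography data using a modified EM algorithm. *IEEE Transactions on Medical Imaging*, **9**, 84–93.

Hjort, N. L. and Pollard, D. (1993). Asymptotics for minimisers of convex processes. Technical report; arXiv:1107.3806.

Hofinger, A. and Pikkarainen, H. K. (2007). Convergence rate for the Bayesian approach to linear inverse problems. *Inverse Problems*, **23**, 2469–84.

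Ievlev, P. (2026). Laplace asymptotics near stratified minimum sets. arXiv:2608.02626.

Jiang, W. (2016). On limiting distribution of quasi-posteriors under partial identification. arXiv:1610.01747.

Miller, C. (1994). Expansions of the real field with power functions. *Annals of Pure and Applied Logic*, **68**, 79–94.

Moon, H. R. and Schorfheide, F. (2012). Bayesian and frequentist inference in partially identified models. *Econometrica*, **80**, 755–82.

van den Dries, L. and Miller, C. (1996). Geometric categories and o-minimal structures. *Duke Mathematical Journal*, **84**, 497–540.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.

Wang, R., Chen, X. and Chewi, S. (2026). Sampling from constrained Gibbs measures: with applications to high-dimensional Bayesian inference. arXiv:2602.22369.
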